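\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{A Short Analysis of the Fast Robust Tensor Power Method\\ for Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The tensor power method recovers the components of an orthogonal tensor from a noisy copy. The main theorem of Deng, Song and Yin says that, in dimension $n$ and any order $p \geq 3$, it can be run with $\wt O(n^p)$ space and initialization time, and $\wt O(n^{p-1})$ time per iteration. We give a short, elementary proof. We replace their sketch by sampling slices of the tensor, and we compute the starting vectors during initialization. A single inequality then controls the input noise, the deflation error and the sampling error. Our time bounds hide no polynomial dependence on the accuracy.
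\end{abstract}

\section{Introduction}

Many estimation problems, such as learning topic models and mixtures, reduce to decomposing a tensor $A=\sum_{j=1}^k \lambda_j v_j^{\otimes p}+E$, where the $v_j\in\R^n$ are orthonormal and $E$ is noise \cite{aghkt14}. The robust tensor power method repeats the step $u \mapsto A(I,u,\dots,u)$, followed by normalization, from several starting vectors. It keeps the best result, subtracts the component it has found (\emph{deflation}), and starts again. An exact step reads all $n^p$ entries. Deng, Song and Yin \cite{dsy23} proposed to approximate it in time $\wt O(n^{p-1})$ while keeping the recovery guarantee.

\subsection{Our Result}

We prove their main theorem \cite[Theorems 1.1 and C.2]{dsy23} without using any of their lemmas or any earlier result on tensor decomposition or sketching.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Let $p\geq 3$ and assume the noise bound of \cite{dsy23}. The robust tensor power method (Algorithm~\ref{alg:main}) finds every $\lambda_i$ to within $\epsilon$ and every $v_i$ to within $\epsilon/\lambda_i$. Its space and initialization time are $\wt O(n^p)$, and each iteration costs $\wt O(n^{p-1})$.
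\end{theorem}

The loops of the algorithm are those of \cite{dsy23}, but the data structure behind them is different. Theirs takes time $\wt O(\alpha^{-2}n^{p-1})$ for additive error $\alpha\|A\|_F$ \cite[Lemma D.2]{dsy23}, and their theorem suppresses the factor $\alpha^{-2}$. Under their hypotheses, $\alpha\|A\|_F\leq\epsilon$ forces $\alpha^{-2}\geq n$. Our bound has no such factor.

Their pseudocode leaves the starting vectors open, and their analysis takes them to be Gaussian. Ours are computed within the initialization budget. For completeness, Appendix~\ref{app:gauss} also proves their guarantee for Gaussian starts and exact steps \cite[Theorem C.1]{dsy23}. The main theorem does not depend on that appendix.

\subsection{Related work}

\paragraph{Power method.}
The robust method is due to Anandkumar, Ge, Hsu, Kakade and Telgarsky \cite{aghkt14}, for $p=3$. The analysis in \cite{dsy23} extends that of Wang and Anandkumar \cite{wa16}. Mu, Hsu and Goldfarb \cite{mhg15} treat every order, given an oracle for the best rank-one approximation. We take two ideas from \cite{aghkt14,mhg15}: deflation errors are small near the remaining components, and a vector with nearly maximal value is close to a component (see \cite[Lemmas 3.2 and 2.3]{mhg15}).

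\paragraph{Starting vectors.}
Diagonalizing a contraction of the tensor goes back to Jennrich's algorithm \cite{lra93}. Random contractions are used to start power iterations in \cite{agj14}. Auddy and Yuan \cite{ay25} separate initialization from local convergence for general order, as we do, but with exact steps. Random contractions also underlie \cite{kcl15} and the linear-time algorithm for order three of \cite{ks24}.

\paragraph{Sketching and sampling.}
Sketched power iterations appear in \cite{wtsa15}, and \cite{dsy23} relies on the sketch of \cite{cn22}. The closest work to our data structure is that of Song, Woodruff and Zhang \cite{swz16}, who sample entries according to the squared coordinates of the iterate. We sample whole slices by the same rule. That such an estimator becomes exact at an eigenvector is familiar from the zero-variance principle of Monte Carlo methods \cite{ac99}, and we use a version of this for nearly rank-one matrices. The median trick for vectors is from \cite{ny83}; see also \cite{hs16}.

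\paragraph{Roadmap.}
Section~\ref{sec:overview} explains the proof and Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:analysis} gives the algorithm and states three lemmas. Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Technique Overview}\label{sec:overview}

Let $R$ be the deflated tensor. We work with the matrix $R_u=R(I,I,u,\dots,u)$, so that a power step is the product $R_uu$.

\paragraph{Sampling.}
One column of $R_u$ costs $O(n^{p-1})$ to compute. Sampling column $J$ with probability $u_J^2$ gives an unbiased estimate of $R_uu$ with variance at most $\|R_u(I-uu^\top)\|_F^2$. When $u$ is close to $v_i$, the matrix $R_u$ is close to $\lambda_iv_iv_i^\top$, and the projection removes this large term. What remains is of the order of the current error plus $\sqrt n\|E\|$. The hypothesis of \cite{dsy23} says exactly that $\sqrt n\|E\|$ is below the target accuracy. So the number of columns we need does not grow as $\epsilon$ shrinks. Every query uses fresh randomness, so adaptive queries need no extra argument.

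\paragraph{Deflation.}
At the level of matrices, the deflation error is a matrix that is diagonal in the $v_j$, plus a second-order term. This one identity, Eq.~\eqref{eq:W}, bounds both the bias and the variance. It replaces the binomial expansions of \cite[Lemma B.11]{dsy23}.

\paragraph{Convergence.}
The eigenvectors of a few random matrices $A_w$ include a good starting vector for every component. Hence only local convergence is needed. We track one angle in one regime, where \cite[Theorem 4.7]{dsy23} tracks three coupled quantities in two regimes.

\section{Preliminary}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\|\cdot\|_F$ for the Frobenius norm. For a tensor $B\in\R^{n^p}$, let $\|B\|=\max_{\|x\|=1}|B(x,\dots,x)|$. Let $B_u=B(I,I,u,\dots,u)$ be the $n\times n$ matrix obtained by contracting the last $p-2$ modes with $u$.

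We count real arithmetic operations, including square roots and random draws. The notation $\wt O$ hides factors polylogarithmic in $n^p$, $1/\delta$, $\lambda_1/\epsilon$ and the step count $T$. The case $n=1$ is trivial, so we take $n\geq2$. Then $p\leq\log_2 (n^p)$.

\begin{assumption}\label{asm}
Throughout the paper we assume the following.
\begin{itemize}
\item $p\geq3$, $1\leq k\leq n$ and $\delta\in(0,1)$.
\item $A=\sum_{j=1}^k\lambda_jv_j^{\otimes p}+E$, with $v_1,\dots,v_k\in\R^n$ orthonormal and $\lambda_1\geq\dots\geq\lambda_k>0$.
\item $0<\epsilon\leq\lambda_k/(100p^2kn^{(p-2)/2})$.
\item $\|E\|\leq\eta:=\epsilon/(100\sqrt n)$.
\end{itemize}
\end{assumption}

The hypotheses of \cite{dsy23} involve a constant $c_0\geq100$ and a small constant $c$. Assumption~\ref{asm} is the case $c_0=100$, $c=1$, so it covers every $c_0\geq100$ and $c\leq1$. We mostly use it in the form
\begin{align}\label{eq:eps}
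p^2\epsilon/\lambda_k\leq 1/(100\sqrt n).
\end{align}
For even $p$, the tensor determines $v_j$ only up to sign, and recovery is meant up to that sign.

We may assume that $A$ is symmetric. Otherwise, initialization first averages the entries that have the same sorted index tuple. This takes time $\wt O(n^p)$ and changes neither $\sum_j\lambda_jv_j^{\otimes p}$ nor $\|E\|$.

For a unit vector $u$ we write $a_j=\langle u,v_j\rangle$ and $s_j=\sin\theta(u,v_j)=(1-a_j^2)^{1/2}$. Thus $\sum_{j\neq i}a_j^2\leq s_i^2$.

\section{Analysis for General Order \texorpdfstring{$p\geq3$}{p >= 3}}\label{sec:analysis}

\begin{algorithm}[!ht]
\caption{Robust tensor power method. An update that would normalize the zero vector is skipped.}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{Power}{$u$}
\For{$t=1\to T$}
  \State $y\gets\mathrm{ds}.\textsc{Query}(u,1)$, \quad $u\gets y/\|y\|$ \Comment{one iteration}
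\EndFor
\State \Return $(\langle u,\mathrm{ds}.\textsc{Query}(u,1)\rangle,\ u)$
\EndProcedure
\Procedure{Decompose}{$A$}
\State $(x_1,\dots,x_L)\gets\mathrm{ds}.\textsc{Init}(A)$ \Comment{Lemma~\ref{lem:ds}}
\For{$r=1\to k$}
  \State $(\lambda^{(\ell)},u^{(\ell)})\gets\textsc{Power}(x_\ell)$ for each $\ell\in[L]$
  \State $\ell^*\gets\arg\max_{\ell}\lambda^{(\ell)}$
  \State $(\lambda_r^*,u_r^*)\gets\textsc{Power}(u^{(\ell^*)})$
  \State $\mathrm{ds}.\textsc{Deflate}(u_r^*)$
\EndFor
\State \Return $\{(\lambda_r^*,u_r^*)\}_{r=1}^k$
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{definition}
Let $u$ be a unit vector and let $R$ be the current deflated tensor.
\begin{itemize}
\item $u$ is \emph{near} $v_i$ if $a_i>0$ and $a_i^{p-2}\geq0.95$.
\item $(\lambda,u)$ is \emph{$\zeta$-close} to component $i$ if $|\lambda-\lambda_i|\leq\zeta$ and $\|u-v_i\|\leq\zeta/\lambda_i$.
\item $y\in\R^n$ is \emph{$b$-accurate} for $u$ if $\|y-R_uu\|\leq\|R_u(I-uu^\top)\|_F/(100p\sqrt b)$.
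\end{itemize}
\end{definition}

\subsection{Useful facts}

\begin{fact}\label{fac:angle}
Let $u$ be a unit vector.
\begin{enumerate}
\item If $\|y-z\|<\|z\|$, then $\langle y,z\rangle>0$ and $\sin\theta(y,z)\leq\|y-z\|/\|z\|$.
\item If $a_i>0$, then $\|u-v_i\|\leq\sqrt2s_i$ and $a_i^p\geq1-ps_i^2$. If also $s_i\leq1/(5p)$, then $u$ is near $v_i$.
\item $\|uu^\top-v_iv_i^\top\|_F=\sqrt2s_i\leq\sqrt2\|u-v_i\|$.
\end{enumerate}
\end{fact}
\begin{proof}
The distance from $z$ to the line through $y$ is $\|z\|\sin\theta(y,z)$. This gives Part 1 and the inequality in Part 3. Part 2 follows from $a_i\geq a_i^2=1-s_i^2$. The squared norm in Part 3 is $2-2a_i^2$.
\end{proof}

Apart from elementary probability, we use three classical results.

\begin{fact}\label{fac:classical}
The following hold.
\begin{enumerate}
\item (Banach \cite{b38}.) If $E$ is symmetric, then $|E(x_1,\dots,x_p)|\leq\|E\|$ for all unit vectors $x_1,\dots,x_p$. Hence $\|E_u\|\leq\eta$ and $\|E_u\|_F\leq\sqrt n\,\eta=\epsilon/100$ for every unit vector $u$.
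\item (Weyl \cite[\S8.1]{gvl13}.) The sorted eigenvalues of symmetric matrices $M,M'$ differ by at most $\|M-M'\|$.
\item (Jacobi \cite[\S8.5]{gvl13}.) For a symmetric $n\times n$ matrix $M$, the plane rotation that zeroes the largest off-diagonal entry multiplies the off-diagonal sum of squares by at most $1-2/(n^2-n)$. With the entries in a heap, a rotation costs $O(n\log n)$. So in time $O(n^3\log n\cdot\log(2+\|M\|_F/\eta))$ one finds an orthogonal $Q$ and a diagonal $\Delta$ with $\|M-Q\Delta Q^\top\|\leq\eta$.
\end{enumerate}
\end{fact}

\subsection{Convergence guarantee and deflation}

For $S\subsetneq[k]$, we say that $R$ is \emph{deflated along $S$} if
\begin{align*}
R=A-\sum_{j\in S}\wh\lambda_j\wh v_j^{\otimes p},\qquad\text{where each }(\wh\lambda_j,\wh v_j)\text{ is }(\epsilon/\sqrt k)\text{-close to component }j.
\end{align*}
We then write $\Lambda=\max_{j\notin S}\lambda_j$. The first lemma compares an accurate answer with the noiseless power step.

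\begin{lemma}[Error of one step]\label{lem:step}
Suppose that
\begin{itemize}
\item $R$ is deflated along $S$, and $i\notin S$;
\item $y$ is $b$-accurate for a unit vector $u$, where $1\leq b\leq n$.
\end{itemize}
Then
\begin{align*}
\Big\|y-\sum_{j\notin S}\lambda_ja_j^{p-1}v_j\Big\|\leq\frac{\Lambda s_i+\epsilon}{25\sqrt b}.
\end{align*}
\end{lemma}

\begin{lemma}[Local convergence]\label{lem:local}
In the setting of Lemma~\ref{lem:step}, suppose that $\lambda_i\geq0.95\Lambda$ and that $u$ is near $v_i$. Then $y\neq0$, and $u'=y/\|y\|$ satisfies the following.
\begin{enumerate}
\item $u'$ is near $v_i$, and $\sin\theta(u',v_i)\leq s_i/2+\epsilon/(20\Lambda)$.
\item If $s_i\leq\epsilon/\Lambda$, then $(\langle u,y\rangle,u')$ is $(\epsilon/\sqrt b)$-close to component $i$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Data structure]\label{lem:ds}
Let $L=2k\lceil20\ln(2k/\delta)\rceil$. There is a data structure that maintains $R$ through $k$ deflations in space $\wt O(n^p)$, with the following operations.
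\begin{itemize}
\item $\textsc{Init}(A)$ sets $R=A$ and returns $L$ unit vectors, in time $\wt O(n^p)$. With probability at least $1-\delta/2$, for every $i\in[k]$, one of them is near $v_i$ and its negative is also returned.
\item $\textsc{Query}(u,b)$ takes time $\wt O(bn^{p-1})$. Conditioned on the past, its answer is $b$-accurate for $u$ with probability at least $1-\delta/(10kLT)$.
\item $\textsc{Deflate}(u)$ computes $y=\textsc{Query}(u,k)$ and subtracts $\langle u,y\rangle(y/\|y\|)^{\otimes p}$ from $R$, in time $\wt O(kn^{p-1})$.
\end{itemize}
\end{lemma}

\section{Conclusion}\label{sec:conclusion}

The hypothesis of \cite{dsy23} leaves a factor $\sqrt n$ between the noise and the target accuracy. This factor is what allows a power step to read only a few slices. Our sampler relies on a good starting vector, and we do not know whether the same cost per iteration can be reached from Gaussian starts.

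\appendix
\section*{Appendix}

\paragraph{Roadmap.}
Appendix~\ref{app:analysis} proves Lemmas~\ref{lem:step} and~\ref{lem:local}. Appendix~\ref{app:combine} deduces the main theorem. Appendix~\ref{app:ds} proves Lemma~\ref{lem:ds}, which completes the argument. Appendix~\ref{app:gauss} is a supplement on Gaussian starts.

\section{More Analysis}\label{app:analysis}

\subsection{Proof of Lemma~\ref{lem:step}}

\begin{proof}
Write $s=s_i$ and $\wh a_j=\langle u,\wh v_j\rangle$. Let $\zeta\leq\epsilon/\sqrt k$ be such that all deflated pairs are $\zeta$-close. We have $R_u=\sum_{j\notin S}\lambda_ja_j^{p-2}v_jv_j^\top+W$, where
\begin{align}\label{eq:W}
W=E_u+\sum_{j\in S}\underbrace{(\lambda_ja_j^{p-2}-\wh\lambda_j\wh a_j^{p-2})}_{d_j}v_jv_j^\top
+\underbrace{\sum_{j\in S}\wh\lambda_j\wh a_j^{p-2}(v_jv_j^\top-\wh v_j\wh v_j^\top)}_{N}.
\end{align}
Since $|a_j-\wh a_j|\leq\zeta/\lambda_j$ and $|\lambda_j-\wh\lambda_j|\leq\zeta$, we get $|d_j|\leq(p-1)\zeta$. By Fact~\ref{fac:angle} and $|\wh\lambda_j|\leq\sqrt2\lambda_j$, the $j$-th term of $N$ has Frobenius norm at most $2\zeta|\wh a_j|\leq2\zeta(|a_j|+\zeta/\lambda_k)$. As $\sum_{j\in S}a_j^2\leq s^2$, Cauchy--Schwarz gives
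\begin{align*}
\|N\|_F\leq2\sqrt k\,\zeta\,(s+\epsilon/\lambda_k).
\end{align*}
The middle sum in Eq.~\eqref{eq:W} has Frobenius norm at most $(p-1)\sqrt k\,\zeta$, and it maps $u$ to a vector of norm at most $(p-1)\zeta s$. Adding the three parts, and using Fact~\ref{fac:classical} and Eq.~\eqref{eq:eps}, we obtain $\|W\|_F\leq2p\epsilon$ and
\begin{align}\label{eq:bias}
\|Wu\|\leq\eta+\sqrt k\,\zeta\,\big((p+1)s+2\epsilon/\lambda_k\big)\leq\frac{\Lambda s+\epsilon}{50\sqrt n}.
\end{align}
Next, $\|v_iv_i^\top(I-uu^\top)\|_F=s$, and the terms of $R_u$ with $j\notin S\cup\{i\}$ together have Frobenius norm at most $\Lambda s$. Hence $\|R_u(I-uu^\top)\|_F\leq2\Lambda s+2p\epsilon$, and $b$-accuracy gives
\begin{align}\label{eq:var}
\|y-R_uu\|\leq\frac{\Lambda s+\epsilon}{50\sqrt b}.
\end{align}
Finally $R_uu=\sum_{j\notin S}\lambda_ja_j^{p-1}v_j+Wu$ and $b\leq n$, so the lemma is the sum of Eq.~\eqref{eq:bias} and Eq.~\eqref{eq:var}.
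\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}

\begin{proof}
Write $s=s_i$ and $z=\lambda_ia_i^{p-1}v_i$. Since $a_i\geq a_i^{p-2}\geq0.95$, we have $s\leq1/3$ and $\|z\|\geq0.95^3\Lambda\geq0.8\Lambda$. The terms $j\neq i$ of the sum in Lemma~\ref{lem:step} have total norm at most $\Lambda\sum_{j\neq i}a_j^2\leq\Lambda s^2$. Therefore
\begin{align}\label{eq:yz}
\|y-z\|\leq\Lambda s^2+\frac{\Lambda s+\epsilon}{25\sqrt b}<\|z\|.
\end{align}

{\bf Part 1.} By Fact~\ref{fac:angle}, $\langle u',v_i\rangle>0$ and
\begin{align*}
\sin\theta(u',v_i)\leq\frac{\|y-z\|}{0.8\Lambda}\leq\frac54s^2+\frac{s}{20}+\frac{\epsilon}{20\Lambda}\leq\frac s2+\frac{\epsilon}{20\Lambda}.
\end{align*}
This is at most $\max\{s,\epsilon/(10\Lambda)\}\leq\max\{s,1/(5p)\}$, so $u'$ is near $v_i$.

{\bf Part 2.} If $s\leq\epsilon/\Lambda$, then $p\Lambda s^2\leq\epsilon/(100\sqrt b)$ by Eq.~\eqref{eq:eps}. So Eq.~\eqref{eq:yz} gives $\|y-z\|\leq\epsilon/(10\sqrt b)$. By Fact~\ref{fac:angle},
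\begin{align*}
\|u'-v_i\|&\leq\frac{\sqrt2\,\|y-z\|}{0.8\Lambda}\leq\frac{\epsilon}{\lambda_i\sqrt b},\\
|\langle u,y\rangle-\lambda_i|&\leq\lambda_i(1-a_i^p)+\|y-z\|\leq p\Lambda s^2+\|y-z\|\leq\frac{\epsilon}{\sqrt b}.\qedhere
\end{align*}
\end{proof}

\section{Combine}\label{app:combine}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that
\begin{itemize}
\item Assumption~\ref{asm} holds;
\item $T\geq2+\log_2(\lambda_1/\epsilon)$;
\item $L=2k\lceil20\ln(2k/\delta)\rceil$.
\end{itemize}
Then, with probability at least $1-\delta$, there is a permutation $\pi$ of $[k]$ such that the output of Algorithm~\ref{alg:main} satisfies
\begin{align*}
|\lambda_i-\lambda^*_{\pi(i)}|\leq\epsilon,\qquad\|v_i-u^*_{\pi(i)}\|\leq\epsilon/\lambda_i\qquad\text{for all }i\in[k].
\end{align*}
The algorithm uses $\wt O(n^p)$ space and one initialization of cost $\wt O(n^p)$. Each component takes $O(TL)$ iterations of cost $\wt O(n^{p-1})$ each, and time $\wt O(TLn^{p-1})$ in total, deflation included.
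\end{theorem}

\begin{proof}
The costs follow from Lemma~\ref{lem:ds} and $k\leq L$. There are at most $5kLT$ queries. So with probability at least $1-\delta$, \textsc{Init} succeeds and every answer is accurate. Assume this.

Suppose that a round begins with $R$ deflated along $S$, as the first round does with $S=\emptyset$. We show that for some $i\notin S$ the round outputs a pair $\epsilon$-close to component $i$, and subtracts a pair $(\epsilon/\sqrt k)$-close to it. The theorem then follows by induction.

{\bf Runs that start near a large component.}
Let $i\notin S$ have $\lambda_i\geq0.95\Lambda$, and run \textsc{Power} from a vector near $v_i$. By Part 1 of Lemma~\ref{lem:local}, all iterates are near $v_i$, and after $t\geq T-1$ steps
\begin{align*}
s_i\leq2^{-t}+\epsilon/(10\Lambda)\leq\epsilon/\Lambda.
\end{align*}
Apply Part 2 with $b=1$ to the last step and to the final query. It shows that the returned pair is $\epsilon$-close to component $i$. Part 2 with $b=k$ shows that \textsc{Deflate}, given the returned vector, subtracts an $(\epsilon/\sqrt k)$-close pair.

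{\bf The selected vector is such a start.}
Some $x_\ell$ is near a remaining component of weight $\Lambda$. By the previous paragraph, $\lambda^{(\ell^*)}\geq\lambda^{(\ell)}\geq\Lambda-\epsilon$. Apply Lemma~\ref{lem:step} to $u=u^{(\ell^*)}$, bound the sine by $1$, and take the inner product with $u$. This gives
\begin{align*}
\sum_{j\notin S}\lambda_ja_j^{p-2}\cdot a_j^2\geq\Lambda-\epsilon-\frac{\Lambda+\epsilon}{25}\geq0.95\Lambda.
\end{align*}
Since $\sum_ja_j^2\leq1$, some $i\notin S$ has $\lambda_ia_i^{p-2}\geq0.95\Lambda$. Then $\lambda_i\geq0.95\Lambda$ and $a_i^{p-2}\geq0.95$. For odd $p$ this forces $a_i>0$, and for even $p$ we choose the sign of $v_i$ so that $a_i>0$. Thus $u^{(\ell^*)}$ is near $v_i$, and the previous paragraph applies to the last run of the round.
\end{proof}

\section{Fast Sampling Data Structure}\label{app:ds}

\begin{proof}[Proof of Lemma~\ref{lem:ds}]
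We store $A$ and the list of deflated pairs. \textsc{Deflate} makes one query and appends one pair to the list.

{\bf Query.}
Let $M=R_u$, and let $e_1,\dots,e_n$ be the standard basis. The column
\begin{align*}
Me_J=A(I,e_J,u,\dots,u)-\sum_j\wh\lambda_j\langle\wh v_j,u\rangle^{p-2}\langle\wh v_j,e_J\rangle\,\wh v_j
\end{align*}
involves one slice of $A$ and at most $k\leq n$ stored pairs, so it costs $O(n^{p-1})$. Draw $J\in[n]$ with probability $u_J^2$ and put $Y=Me_J/u_J$. Then $\E Y=Mu$ and $\E\|Y\|^2\leq\|M\|_F^2$. Hence
\begin{align*}
\E\|Y-Mu\|^2\leq\|M\|_F^2-\|Mu\|^2=\|M(I-uu^\top)\|_F^2=:\sigma^2.
\end{align*}
By Markov's inequality, the average of $m=(600p)^2b$ independent copies of $Y$ is within $\kappa=2\sigma/\sqrt m$ of $Mu$ with probability at least $3/4$. Call such an average good. Form $K=\lceil8\ln(10kLT/\delta)\rceil$ independent averages. By Hoeffding's inequality, more than half of them are good, except with probability $e^{-K/8}\leq\delta/(10kLT)$.

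Around each average, take the smallest closed ball that contains more than half of the averages. Return the center $y$ of the smallest of these balls. The ball around a good average has radius at most $2\kappa$, so the ball around $y$ does too. That ball contains a good average. Hence $\|y-Mu\|\leq3\kappa=\sigma/(100p\sqrt b)$. The time is $O(Kmn^{p-1}+K^2n)=\wt O(bn^{p-1})$.

{\bf Init.}
Make $\lceil20\ln(2k/\delta)\rceil$ independent trials. In a trial, draw $g\sim\mathcal N(0,I_n)$, put $w=g/\|g\|$, and compute $A_w$. Use Fact~\ref{fac:classical} to find $Q,\Delta$ with $\|A_w-Q\Delta Q^\top\|\leq\eta$. Return, with both signs, the $k$ columns of $Q$ whose entries in $\Delta$ are largest in absolute value. Since $\|A_w\|_F\leq2\lambda_1$, this takes time $\wt O(n^p)$.

Fix $i\in[k]$. It suffices to show that one trial returns a vector near $v_i$ with probability at least $1/20$. Put
\begin{align*}
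\mu_j=\lambda_j\langle w,v_j\rangle^{p-2},\qquad M^*=\sum_{j=1}^k\mu_jv_jv_j^\top,\qquad g_j=\langle g,v_j\rangle,\qquad\gamma=\frac1{40k}.
\end{align*}
Then $\|Q\Delta Q^\top-M^*\|\leq2\eta$.

We first show that $\mu_i$ is often an isolated eigenvalue. By Markov's inequality, $\|g-g_iv_i\|^2\leq2(n-1)$ with probability at least $1/2$. Condition on such a value of $g-g_iv_i$; the coordinate $g_i$ is still standard normal.
\begin{itemize}
\item With probability more than $0.15$ we have $g_i^2\geq2$, and then $\langle w,v_i\rangle^2\geq1/n$.
\item For $j\neq i$, the event $|\mu_j-\mu_i|<\gamma|\mu_i|$ implies $(\lambda_j/\lambda_i)|g_j/g_i|^{p-2}\in(1-\gamma,1+\gamma)$. This confines $\ln|g_i|$ to an interval of length at most $\ln\frac{1+\gamma}{1-\gamma}\leq4\gamma$. The density of $\ln|g_i|$ is at most $\sqrt{2/(\pi e)}<1/2$. So these events have total probability at most $2k\gamma=0.05$.
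\end{itemize}
Thus, with probability at least $\frac12(0.15-0.05)=\frac1{20}$, the distance from $\mu_i$ to $0$ and to every other $\mu_j$ is at least
\begin{align*}
\gamma|\mu_i|\geq\frac{\lambda_k}{40kn^{(p-2)/2}}\geq250p^2\eta.
\end{align*}

Assume this. By Weyl's inequality, at most $k$ diagonal entries of $\Delta$ exceed $2\eta$ in absolute value, and some diagonal entry $\nu$ has $|\nu-\mu_i|\leq2\eta$. Since $|\nu|>2\eta$, the corresponding column $u$ is returned. Expanding $u$ in an eigenbasis of $M^*$ gives
\begin{align*}
250p^2\eta\cdot s_i\leq\|(M^*-\mu_iI)u\|\leq\|(M^*-Q\Delta Q^\top)u\|+|\nu-\mu_i|\leq4\eta.
\end{align*}
So $s_i\leq1/(5p)$, and one of $\pm u$ is near $v_i$ by Fact~\ref{fac:angle}.
\end{proof}

\section{Supplement: Gaussian Starts}\label{app:gauss}

The same lemmas also give the guarantee for the classical algorithm. The only addition is a gap-amplification argument in the style of \cite{aghkt14,wa16}.

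\begin{theorem}
There is an absolute constant $C$ with the following property. Suppose that
\begin{itemize}
\item Assumption~\ref{asm} holds, $T\geq C\log(\lambda_1n/\epsilon)$ and $L\geq Ck\log(2k/\delta)$;
\item each round of Algorithm~\ref{alg:main} uses fresh normalized Gaussian starts and the exact answers $R_uu$, and subtracts $\lambda_r^*(u_r^*)^{\otimes p}$.
\end{itemize}
Then, with probability at least $1-\delta$, the outputs are $(\epsilon/\sqrt n)$-close to the $k$ components, in some order.
\end{theorem}

\begin{proof}
Exact answers are $n$-accurate. So the induction in Theorem~\ref{thm:main} applies with all pairs $\zeta$-close for $\zeta=\epsilon/\sqrt n$, provided that in each round some run comes near a remaining component $v_i$ of weight $\Lambda$ within $T/2$ steps. We show that one start does so within $O(\log(pn))$ steps with probability $\Omega(1/k)$. This suffices, as $\lambda_1/\epsilon\geq p$.

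Let $\beta=1/(50p\sqrt k)$. The first inequality in Eq.~\eqref{eq:bias} gives $\|Wu\|\leq2p\sqrt k\,\zeta\leq\beta\Lambda n^{-(p-1)/2}$ for every unit vector $u$. When $a_i>0$, put $\tau=s_i/a_i$ and $\rho=\max_{j\notin S\cup\{i\}}|a_j|/a_i$, with an empty maximum equal to $0$. Suppose that $\rho\leq1$ and $\tau\leq\sqrt{n-1}$. Then $a_i\geq n^{-1/2}$, so $\|Wu\|\leq\beta\Lambda a_i^{p-1}$. Dividing $R_uu$ by $\Lambda a_i^{p-1}$ shows that the next iterate has $a_i'>0$ and
\begin{align*}
\rho'\leq\frac{\rho^2+\beta}{1-\beta},\qquad\tau'\leq\frac{\rho\tau+\beta}{1-\beta}.
\end{align*}
If $\rho\leq1-\gamma$ with $8\beta\leq\gamma\leq1/2$, then $\tau'\leq\sqrt{n-1}$ and $1-\rho'\geq2\gamma-\gamma^2-2\beta\geq5\gamma/4$. So a start with $a_i>0$, $\rho\leq1-8\beta$ and $\tau\leq\sqrt{n-1}$ reaches $\rho\leq1/2$ in $O(\log(1/\beta))$ steps and stays there. From then on $\tau'\leq0.6\tau+2\beta$. After $O(\log(n/\beta))$ more steps, $\tau\leq6\beta\leq1/(5p)$ and the iterate is near $v_i$.

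It remains to find such a start. Let $g\sim\mathcal N(0,I_n)$ and $g_j=\langle g,v_j\rangle$. Define $t$ by $\Pr[|g_1|>t]=1/(8k)$, so that $2\leq t^2\leq2\ln(16k)$. With probability at least $1-\frac12-\frac18$, we have $\|g-g_iv_i\|^2\leq2(n-1)$ and $|g_j|\leq t$ for all $j\neq i$. Independently, $g_i\geq t':=t/(1-8\beta)$ with probability $\Omega(1/k)$, because $\Pr[g_i\geq x]=\Theta(e^{-x^2/2}/x)$ for $x\geq1$ and $(t')^2-t^2=O(\beta t^2)=O(1)$. On both events, $g/\|g\|$ is a start of the required kind.
\end{proof}

\end{document}
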